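# Bounding posterior risk by the inequalities of Jensen and Hölder

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the bound of Zhang, in the form given by Kruijer and van der Vaart, on the expected Rényi divergence under a (pseudo) posterior distribution. The same method gives self-contained proofs of the other three theorems of Kruijer and van der Vaart. These concern the true posterior under prior mass and covering conditions, all pseudo posteriors for i.i.d. data under prior mass and bracketing conditions, and misspecified models.

*AMS subject classifications:* 62G20, 62F15.

*Keywords and phrases:* posterior contraction, Rényi divergence, bracketing.

## 1. Introduction

Let $\Pi$ be a prior on a set $\mathcal P$ of probability densities relative to a $\sigma$-finite measure $\mu$, with $(x,p)\mapsto p(x)$ jointly measurable. We observe $X$ from a density $q$, not necessarily in $\mathcal P$. Write
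$$L_p=\frac pq(X),\qquad Z_t=\int L_p^t\,d\Pi(p).$$
The *pseudo posterior distribution* of order $\rho>0$ is
$$d\Pi_\rho(p\mid X)=\frac{L_p^\rho}{Z_\rho}\,d\Pi(p),\tag{1}$$
and $\rho=1$ gives the true posterior $\Pi(\cdot\mid X)$. As usual we assume that $0<Z_\rho<\infty$ almost surely, and that the distances and subsets of $\mathcal P$ that we integrate are measurable.

The classical analysis of these measures uses tests [4]. Zhang [17] used the variational characterization of the pseudo posterior instead, and this is also the basis of the risk bounds for $\rho<1$ in [1, 2]. Kruijer and van der Vaart [8] shortened Zhang's argument. Their central result, Theorem 3.1, bounds the expected Rényi divergence for every $\rho>0$. Its proof applies the information inequality four times and optimizes over densities on $\mathcal P$. They deduce a bound for the true posterior by passing to a discretized model, and a bound for general $\rho$ by means of empirical process theory.

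In this note we prove all four theorems of [8], keeping their numbers. Each proof bounds the posterior mean of an exponentiated loss, for fixed $X$, and then takes logarithms. For Theorem 3.1, and its misspecified version Theorem 5.1, this is a single application of Hölder's inequality. For Theorem 3.2 it is the inequality $x\le x^\beta$ on $[0,1]$. For Theorem 4.1 it is a chaining argument in which all links have the same sign, so that no truncation is needed. Theorems 3.2 and 4.1 come out slightly stronger than in [8], under the same prior mass and entropy conditions, and neither depends on Theorem 3.1 any more.

No result from the literature is used beyond the inequalities of Jensen and Hölder and Tonelli's theorem. The sources of the ideas are indicated alongside the proofs.

## 2. Divergences and the norming constant

For $\beta\in(0,1)$ define, with the arguments ordered as in [8],
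$$\begin{aligned}
R_\beta(p,q)&=-\log\int p^\beta q^{1-\beta}\,d\mu=-\log \mathrm E L_p^\beta &&\textit{(Rényi divergence)},\\
KL(p,q)&=\int q\log(q/p)\,d\mu=-\mathrm E\log L_p&&\textit{(Kullback–Leibler divergence)},\\
h(p,q)&=\|\sqrt p-\sqrt q\|_{L_2(\mu)}&&\textit{(Hellinger distance)}.
\end{aligned}$$
Since $\mathrm EL_p\le1$, both divergences take values in $[0,\infty]$. We use the conventions $0\cdot\infty=0$ and $0^0=1$.

The prior enters through the number
$$D_\rho=-\log\int e^{-\rho KL(p,q)}\,d\Pi(p).$$
It is finite if and only if $\Pi(p:KL(p,q)<\infty)>0$. Under the *prior mass condition*
$$\Pi\bigl(p:KL(p,q)<\varepsilon^2\bigr)\ge e^{-c\varepsilon^2},\tag{2}$$
restricting the integral to the set in (2) gives $D_\rho\le(\rho+c)\varepsilon^2$.

The following inequality is known; in [8] and [17] it arises by minimizing over densities on $\mathcal P$. It also follows directly from the fact that the posterior has total mass one.

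**Lemma 2.1.** *If $D_\rho<\infty$, then $\log Z_\rho$ has integrable negative part, and $\mathrm E\log Z_\rho\ge-D_\rho$.*

*Proof.* The density $w_p=L_p^\rho/Z_\rho$ satisfies $\int \mathrm Ew_p\,d\Pi(p)=1$. Hence there is a $p$ for which both $\mathrm Ew_p$ and $KL(p,q)$ are finite, and then $\rho\log L_p-w_p$ is an integrable lower bound for $\log Z_\rho$. We may therefore assume that $\mathrm E\log Z_\rho$ is finite. By Jensen's inequality,
$$1=\int \mathrm Ew_p\,d\Pi(p)\ge\int e^{\mathrm E\log w_p}\,d\Pi(p)=e^{-D_\rho-\mathrm E\log Z_\rho}.\qquad\square$$

## 3. General bounds

The main theorem is due to [17], and is stated here as in [8]. The assumption $D_\rho<\infty$ only excludes the case that the first term of the bound is $+\infty$.

**Theorem 3.1.** *Let $\alpha\ge0$, $\beta\in(0,1)$, $\gamma\ge0$ and $\rho=(\gamma\alpha+\beta)/(\gamma+1)$. If $D_\rho<\infty$, then*
$$\mathrm E\int R_\beta(p,q)\,d\Pi_\rho(p\mid X)\le-(\gamma+1)\log\int e^{-\rho KL(p,q)}\,d\Pi(p)+\gamma\,\mathrm E\log\int\Bigl(\frac pq\Bigr)^\alpha(X)\,d\Pi(p).$$

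*Proof.* Put $R_p=R_\beta(p,q)$ and $C=\int L_p^\beta e^{R_p}\,d\Pi(p)$. By the definition of $R_p$ we have $\mathrm EC\le1$. For $s=1/(\gamma+1)$ we have $\rho=s\beta+(1-s)\alpha$, so the inequalities of Jensen and Hölder give
$$Z_\rho\,e^{s\int R_p\,d\Pi_\rho(p\mid X)}\le\int L_p^\rho e^{sR_p}\,d\Pi(p)=\int\bigl(L_p^\beta e^{R_p}\bigr)^s\bigl(L_p^\alpha\bigr)^{1-s}\,d\Pi(p)\le C^sZ_\alpha^{1-s}.\tag{3}$$
Taking logarithms and using $\log C\le C-1$, we obtain
$$\int R_p\,d\Pi_\rho(p\mid X)+(\gamma+1)\log Z_\rho\le C-1+\gamma\log Z_\alpha.\tag{4}$$
By Lemma 2.1 the left side has integrable negative part, and hence so has $\gamma\log Z_\alpha$. Take expectations, and use $\mathrm EC\le1$ and $\mathrm E\log Z_\rho\ge-D_\rho$. $\square$

Hölder's inequality in (3) is the dual form of the sum of two information inequalities formed in [8]. In this form the entropy terms never appear, there is nothing to optimize, and the relation between the four parameters is just the matching of exponents.

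For $\alpha\le1$ the last term in Theorem 3.1 is nonpositive, because $\mathrm EZ_\alpha\le1$. The true posterior requires $\alpha>1$, and then the size of the model matters.

For $B\subset\mathcal P$ let $R_\beta(B,q)$ be the infimum of $R_\beta(\bar p,q)$ over all mixtures $\bar p$ of elements of $B$, and let $d$ be a metric on $\mathcal P\cup\{q\}$. The *covering number for testing* $N_{t,\beta}(\eta,\mathcal P,d)$ of [7, 8] is the smallest number of sets $B$ with $R_\beta(B,q)\ge\eta^2/4$ whose union contains $\{p\in\mathcal P:\eta\le d(p,q)<2\eta\}$.

**Theorem 3.2.** *Let $0<\delta<\beta<1$. Let $\mathcal P=\bigcup_k\mathcal P_k$ be a countable partition with $N_{t,\beta}(\eta,\mathcal P_k,d)\le N_k(\eta)$ for all $\eta\ge\varepsilon_0>0$, where the functions $N_k$ are nonincreasing. If $\varepsilon\ge\varepsilon_0$ satisfies (2), then*
$$\frac1{16}\mathrm E\int d^2(p,q)\,d\Pi(p\mid X)\le\varepsilon^2\Bigl[\frac1{16}+\frac{(1+c)\beta(1-\delta)}{\beta-\delta}\Bigr]+\frac{1-\beta}{\beta-\delta}\log\Bigl[1+\frac4{\varepsilon^2}\sum_kN_k(\varepsilon)\Pi(\mathcal P_k)^\delta\Bigr].$$

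*Proof.* Let $B_0=\{p:d(p,q)<\varepsilon\}$ and $r_0=0$. For every $k$ and $i\ge0$, split $\{p\in\mathcal P_k:2^i\varepsilon\le d(p,q)<2^{i+1}\varepsilon\}$ into at most $N_k(\varepsilon)$ disjoint sets $B_m$ with $R_\beta(B_m,q)\ge r_m:=4^i\varepsilon^2/4$. This gives a countable partition $(B_m)$ of $\mathcal P$ with $d^2(p,q)\le\varepsilon^2+16r_m$ on $B_m$.

Write $\pi_m=\Pi(B_m)$. Since $\sum_{i\ge0}e^{-4^ia}\le\sum_{j\ge1}e^{-ja}\le1/a$ for $a>0$,
$$S:=\sum_m\pi_m^\delta e^{-r_m}\le1+\frac4{\varepsilon^2}\sum_kN_k(\varepsilon)\Pi(\mathcal P_k)^\delta.$$

The variable $V_m=\int_{B_m}L_p\,d\Pi(p)$ is $\pi_m$ times the likelihood ratio of a mixture over $B_m$, whence $\mathrm EV_m^\beta\le\pi_m^\beta e^{-r_m}$. Furthermore, $\Pi(B_m\mid X)=V_m/Z_1\le(V_m/Z_1)^\beta$. Put $s=(\beta-\delta)/(1-\delta)$, so that $\beta=s+(1-s)\delta$. Jensen's inequality gives
$$Z_1^\beta\,e^{s\sum_mr_m\Pi(B_m\mid X)}\le\sum_me^{sr_m}V_m^\beta.$$
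By Hölder's inequality and $\sum_m\pi_m=1$, the expectation of the right side is at most
$$\sum_m\pi_m^s\bigl(\pi_m^\delta e^{-r_m}\bigr)^{1-s}\le S^{1-s}.$$
Taking logarithms and then expectations, and using Jensen's inequality and Lemma 2.1, we find
$$s\,\mathrm E\sum_mr_m\Pi(B_m\mid X)\le\beta D_1+(1-s)\log S.$$
Divide by $s$, and insert $D_1\le(1+c)\varepsilon^2$ and $d^2\le\varepsilon^2+16r_m$. $\square$

This contains Theorem 3.2 of [8]. There the integral on the left is restricted to $\{p:KL(p,q)\ge\varepsilon^2\}$, and the numbers $1/16$, $1$ and $4/\varepsilon^2$ on the right are replaced by the larger $1$, $2$ and $4/\varepsilon_0^2$.

Fractional moments of integrated likelihood ratios go back to Walker and Hjort [14] and Walker [13]. The step $x\le x^\beta$ is used by Xing [16] to bound posterior masses, and related bounds are obtained through tests by Jiang [5]. Here that step is taken inside a logarithm, so the norming constant needs to be controlled only in the sense of Lemma 2.1.

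## 4. Independent observations

Now let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from $q$, with law $Q$ and empirical measure $\mathbb P_n$. In this section $\mathcal P$, $h$ and $KL$ refer to a single observation, while $L_p=\prod_i(p/q)(X_i)$. The prior mass condition becomes
$$\Pi\bigl(p:KL(p,q)<\varepsilon^2\bigr)\ge e^{-cn\varepsilon^2},\tag{5}$$
and it implies $D_\rho\le(\rho+c)n\varepsilon^2$ for the product model.

Let $N_{[\,]}(\eta,\mathcal P,h)$ be the smallest number of brackets $\{p:l\le p\le u\}$, with $0\le l\le u$ and $h(l,u)\le\eta$, that cover $\mathcal P$. The entropy condition is
$$\int_0^\varepsilon\sqrt{\log N_{[\,]}(\eta,\mathcal P,h)}\,d\eta\le\sqrt n\,\varepsilon^2.\tag{6}$$

Chaining with brackets is normally carried out with adaptive truncation [10, 11, 12]. For likelihood ratios it is combined with Bernstein-type moment bounds [6, 12, 15]. The proof of Theorem 4.1 in [8] uses two lemmas from [15], a fourth-moment extension of a maximal inequality from [12], and a peeling argument.

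The next lemma allows us to do without these. If we descend to a function through upper brackets, then every link of the chain is nonpositive, and sums of nonpositive variables have sub-Gaussian upper tails under a second moment alone. Both nested brackets and this tail bound (see [9]) are standard. We do not know a reference for their combination.

We write $\mathrm E^*$ for the infimum of the expectations of integrable majorants. We use twice that, by Jensen's inequality, for $\lambda>0$,
$$\mathrm E\max_{i\le N}W_i\le\frac1\lambda\log\sum_{i\le N}\mathrm Ee^{\lambda W_i}.\tag{7}$$

**Lemma 4.1.** *Let $\sigma_j=2^{-j}\sigma$ with $\sigma>0$. For $p\in\mathcal P$ and $j\ge0$ let $f_p\le g_{j,p}$ be $Q$-square-integrable functions with $Q(g_{j,p}-f_p)^2\le\sigma_j^2$. If $\{g_{j,p}:p\in\mathcal P\}$ has at most $N_j<\infty$ elements for every $j$, then*
$$\mathrm E^*\sup_p\,(\mathbb P_n-Q)(f_p-g_{0,p})\le4\sqrt{\frac2n}\,\sum_{j\ge0}\sigma_j\sqrt{\log N_j}.$$

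*Proof.* Put $v_{j,p}=\min(g_{0,p},\dots,g_{j,p})$. The links $\Delta_{j,p}=v_{j,p}-v_{j-1,p}$ satisfy $f_p-g_{j-1,p}\le\Delta_{j,p}\le0$, and for fixed $j\ge1$ there are at most $N_0\cdots N_j$ of them. Because $e^y\le1+y+y^2/2$ for $y\le0$,
$$\mathrm E\,e^{\lambda(\mathbb P_n-Q)\Delta_{j,p}}\le e^{\lambda^2\sigma_{j-1}^2/(2n)},\qquad\lambda>0.$$
Optimizing (7) over $\lambda$ gives
$$\mathrm E\max_p\,(\mathbb P_n-Q)\Delta_{j,p}\le\sigma_{j-1}\sqrt{\frac2n\log(N_0\cdots N_j)}\le\sigma_{j-1}\sqrt{\frac2n}\sum_{i\le j}\sqrt{\log N_i}.$$
Now $f_p-g_{0,p}=\sum_{j=1}^m\Delta_{j,p}+(f_p-v_{m,p})$. The last function is nonpositive, so $(\mathbb P_n-Q)(f_p-v_{m,p})\le Q(v_{m,p}-f_p)\le\sigma_m$. Sum over $j$, use $\sum_{j\ge i\vee1}\sigma_{j-1}\le4\sigma_i$, and let $m\to\infty$. $\square$

To apply this to the log likelihood we first mix with $q$, as in [3], but at the level of square roots. The result is a version in expectation of the likelihood ratio inequality of Wong and Shen [15].

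**Lemma 4.2.** *If $\varepsilon>0$ satisfies (6), then*
$$\mathrm E^*\sup_{p\in\mathcal P}\Bigl[\mathbb P_n\log\frac pq+\frac12h^2(p,q)\Bigr]\le43\,\varepsilon^2.$$

*Proof.* For $\mu$-integrable $u\ge0$ define, on $\{q>0\}$,
$$y_u=\tfrac18\bigl(\sqrt{u/q}-1\bigr),\qquad f_u=\log(1+y_u).$$
Then $Qy_u^2\le h^2(u,q)/64$, and $Qy_p=-h^2(p,q)/16$ for a probability density $p$. Concavity of the logarithm gives $\log(p/q)\le16f_p$. Because $y_u\ge-1/8$, we also have $y_u-y_u^2\le f_u\le y_u$. Finally, $f_u$ is an increasing function of $\sqrt{u/q}$ with Lipschitz constant $1/7$, so that $Q(f_u-f_p)^2\le h^2(u,p)/49$.

Let $\varepsilon_j=2^{-j}\varepsilon$ and $N_j=N_{[\,]}(\varepsilon_j,\mathcal P,h)$. By (6) and monotonicity of the bracketing numbers,
$$\log N_0\le n\varepsilon^2,\qquad\sum_{j\ge0}\varepsilon_j\sqrt{\log N_j}\le2\sqrt n\,\varepsilon^2.$$
Fix a minimal cover by $\varepsilon_j$-brackets, and let $u_{j,p}$ be the upper end of one that contains $p$. With $u=u_{0,p}$ and $W_u=(\mathbb P_n-Q)f_u-Qy_u^2$,
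$$\tfrac1{16}\mathbb P_n\log\frac pq\le\mathbb P_nf_p=\bigl(Qf_p+Qy_u^2\bigr)+W_u+(\mathbb P_n-Q)(f_p-f_u).\tag{8}$$

Since $h(u,q)\le h(p,q)+\varepsilon$, the first term on the right is at most
$$-\frac{h^2(p,q)}{16}+\frac{h^2(p,q)+\varepsilon^2}{32}=\frac{\varepsilon^2-h^2(p,q)}{32}.$$
For the second term,
$$\mathrm Ee^{nW_u}=(1+Qy_u)^n\,e^{-nQ(f_u+y_u^2)}\le e^{nQ(y_u-y_u^2-f_u)}\le1.$$
As $u$ takes at most $N_0$ values, (7) gives $\mathrm E\max_uW_u\le n^{-1}\log N_0\le\varepsilon^2$. For the third term we apply Lemma 4.1 with $g_{j,p}=f_{u_{j,p}}$ and $\sigma=\varepsilon/7$. It shows that the supremum over $p$ has outer expectation at most $8\sqrt2\,\varepsilon^2/7$.

Multiply (8) by 16, and note that $\frac12+16+\frac{128\sqrt2}7<43$. $\square$

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be an i.i.d. sample from $q$. If $\varepsilon>0$ satisfies (5) and (6), then for every $\rho>0$,*
$$\mathrm E\int h^2(p,q)\,d\Pi_\rho(p\mid X_1,\dots,X_n)\le\Bigl(88+\frac{2c}\rho\Bigr)\varepsilon^2.$$

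*Proof.* Let $M$ be an integrable majorant of the supremum in Lemma 4.2. By Jensen's inequality,
$$Z_\rho\exp\Bigl(\frac{n\rho}2\int h^2(p,q)\,d\Pi_\rho(p\mid X)\Bigr)\le\int\bigl(L_pe^{nh^2(p,q)/2}\bigr)^\rho\,d\Pi(p)\le e^{n\rho M}.$$
Take logarithms, expectations, and the infimum over $M$. By Lemmas 2.1 and 4.2,
$$\frac{n\rho}2\,\mathrm E\int h^2(p,q)\,d\Pi_\rho(p\mid X)\le(\rho+c)n\varepsilon^2+43\,n\rho\varepsilon^2.\qquad\square$$

In [8] the bound is an unspecified multiple of $\varepsilon^2$. The present constant is explicit and stays bounded as $\rho\to\infty$. In the limit case, if $q\in\mathcal P$ and (6) holds, Lemma 4.2 gives $\mathrm E^*h^2(\hat p,q)\le86\,\varepsilon^2$ for any maximum likelihood estimator $\hat p$.

## 5. Misspecified models

When the prior puts little mass near $q$, one compares with a second density $\tilde q$, typically a Kullback–Leibler projection of $q$ on $\mathcal P$. The bound in [8] contains the differences $KL(p,q)-KL(\tilde q,q)$, and we take $KL(\tilde q,q)$ finite so that these are defined. The divergence
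$$R_\beta(pq/\tilde q,q)=-\log\mathrm E\,(p/\tilde q)^\beta(X)$$
may now be negative. We return to a general observation $X$.

**Theorem 5.1.** *Let $\alpha,\beta,\gamma,\rho$ be as in Theorem 3.1. If $D_\rho<\infty$ and $KL(\tilde q,q)<\infty$, then*
$$\begin{aligned}\mathrm E\int R_\beta(pq/\tilde q,q)\,d\Pi_\rho(p\mid X)\le{}&-(\gamma+1)\log\int e^{-\rho(KL(p,q)-KL(\tilde q,q))}\,d\Pi(p)\\&+\gamma\,\mathrm E\log\int\Bigl(\frac p{\tilde q}\Bigr)^\alpha(X)\,d\Pi(p).\end{aligned}$$

*Proof.* Let $T=(q/\tilde q)(X)$, so that $\log T$ is integrable with mean $KL(\tilde q,q)$. Replace $L_p$ by $\tilde L_p=TL_p$. This leaves (1) unchanged and turns $Z_t$ into $\tilde Z_t=T^tZ_t$. By Lemma 2.1 and (4), the variables $\log\tilde Z_\rho$ and $\gamma\log\tilde Z_\alpha$ have integrable negative parts, and
$$\mathrm E\log\tilde Z_\rho\ge\rho KL(\tilde q,q)-D_\rho.$$
We may assume that $\gamma\log\tilde Z_\alpha$ is integrable, as otherwise the bound is $+\infty$.

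Put $\tilde R_p=-\log\mathrm E\tilde L_p^\beta$ and $\tilde C=\int\tilde L_p^\beta e^{\tilde R_p}\,d\Pi(p)$, so that $\mathrm E\tilde C\le1$. The inequalities in (3) do not depend on the sign of $R_p$, and now give
$$\int\tilde R_p\,d\Pi_\rho(p\mid X)\le\tilde C-1+\gamma\log\tilde Z_\alpha-(\gamma+1)\log\tilde Z_\rho.$$
The right side has integrable positive part, and taking expectations yields the assertion. $\square$
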